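# On the escape time of stochastic imitation dynamics from unstable equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a fully mixed population of $n$ imitating players can remain near a Nash equilibrium that is not a local maximum of the potential. We consider isolated interior equilibria of games with $m\ge3$ actions and a semialgebraic or analytic potential. The imitation probabilities are smooth, nondegenerate functions of reward differences. Such a rule assigns a temperature to each pair of actions. We prove that an escape-time bound $n^\theta$, with $\theta$ independent of the game, exists if and only if all these temperatures are equal. The optimal exponent is then $m/2$. If two temperatures differ by any amount, then for every $\theta$ some semialgebraic game with the same actions holds the population for a time $n^\theta$.

## I. Introduction

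Under imitation dynamics, players compare rewards in pairs and occasionally copy each other's action. In potential games the large-population limit increases the potential, and its convergence has been studied for fully mixed populations and for community networks [2]–[4]. The limit point need not be a local maximum. Zino, Como and Fagnani [1] exhibit a degenerate saddle that attracts an open set of deterministic trajectories, and observe that a finite population eventually gets past it. Their Lemma 2 states that leaving an unstable critical point takes time $O(n\ln n)$, by comparison with a fair voter model.

This paper asks which imitation rules guarantee escape within a fixed power of $n$, whatever the game. For the class of rules and equilibria specified in Sections II and III, Theorem 1 gives a complete answer. The guarantee holds exactly when the ratio of neutral copying to reward sensitivity is the same for all pairs of actions, and the best exponent is then $m/2$. In particular, the $n\ln n$ bound fails for every rule in the class when $m\ge3$.

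The difficulty lies in degenerate equilibria, since escape from a hyperbolic saddle takes logarithmic time [5]. Degenerate landscapes have mostly been studied for reversible diffusions, where the Gibbs measure is available [6]–[8]. The closest work is that of Journé and Trépreau [9] (see also [10]) on subelliptic estimates. In probabilistic terms, they construct polynomial potentials without local extrema whose Gibbs measures have large Poincaré constants. Our Lemma 4 is modeled on their examples, and we borrow integration along ascending paths from Maire [11].

Two further ingredients are needed here. The main one is a landscape of nested ridges that turns any fixed temperature difference into an arbitrarily large exponent, already with three actions. It draws on the ideas of entropic barriers [12] and of transport driven by unequal temperatures [13], [14]. The other is a comparison with the Gibbs measure, which is necessary because the process is generally not reversible even at equal temperatures.

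Sections II and III introduce the games and the dynamics. Section IV states five lemmas and deduces the theorem. Section V lists open questions, and the Appendix proves the lemmas.

## II. Potential population games

There are $m\ge3$ actions, and $d=m-1$. The *type* of the population is its vector $x$ of action frequencies. We identify the simplex of types with a subset of $\mathbb R^d$ through the first $d$ coordinates. Its vertices are $\delta^{(i)}$, and $e_{ij}=\delta^{(j)}-\delta^{(i)}$.

The rewards $r_i(x)$ are Lipschitz and admit a potential $\Phi$:
$$r_j(x)-r_i(x)=\nabla\Phi(x)\cdot e_{ij}.$$
Conversely, every $\Phi$ with Lipschitz gradient is the potential of such a game.

An *unstable equilibrium* is an isolated interior critical point $\bar x$ of $\Phi$ that is not a local maximum. It is a Nash equilibrium and is not evolutionarily stable [4]. We call it *tame* if $\Phi$ is semialgebraic or real analytic in a neighborhood of $\bar x$. This covers congestion games with continuous, piecewise polynomial rewards.

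Throughout, $\mathcal U$ is any closed ball centered at $\bar x$ that lies in this neighborhood and in the interior of the simplex, and contains no other critical point.

## III. Stochastic imitation dynamics

Each player meets a uniformly chosen player at rate one. An $i$-player who meets a $j$-player switches to $j$ with probability $f_{ij}(x)$. As in [1], the type $X(t)$ jumps from $x$ to $x+e_{ij}/n$ at rate $nx_ix_jf_{ij}(x)$. We assume the following.

**(A)** $f_{ij}(x)=g_{ij}(r_j(x)-r_i(x))$, where $g_{ij}:\mathbb R\to(0,1)$ is $C^2$. The function $g_{ij}(s)-g_{ji}(-s)$ has the sign of $s$ and a positive derivative at $0$.

In particular, $g_{ij}(0)=g_{ji}(0)$. The *temperature* of the pair $\{i,j\}$ is
$$T_{ij}=\frac{g_{ij}(0)}{g_{ij}'(0)+g_{ji}'(0)}.$$
The rule is *isothermal* if all $T_{ij}$ have a common value $T$.

**Example 1.** Any rule that uses one function $g$ for all pairs is isothermal. The rule $g_{ij}(s)=\frac12+\frac1\pi\arctan(K_{ij}s)$ of [1, Example 3] has $T_{ij}=\pi/(2K_{ij}+2K_{ji})$.

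The generator of $X$ satisfies
$$Lu=b\cdot\nabla u+n^{-1}\operatorname{tr}(D\nabla^2u)+O\big(n^{-2}\sup\|\nabla^3u\|\big),\tag{1}$$
where the supremum is taken along the possible jumps and
$$b=\sum_{i<j}x_ix_j(f_{ij}-f_{ji})e_{ij},\qquad D=\sum_{i<j}x_ix_j\frac{f_{ij}+f_{ji}}2\,e_{ij}e_{ij}^\top .$$
By (A),
$$b=M\nabla\Phi+O(|\nabla\Phi|^2),\qquad M(x)=\sum_{i<j}x_ix_j\frac{g_{ij}(0)}{T_{ij}}\,e_{ij}e_{ij}^\top.\tag{2}$$

**Remark 1.** At an interior critical point $\bar x$, the matrices $M$ and $D$ are positive definite and do not depend on the game. There are affine coordinates $w$, centered at $\bar x$, in which $M(\bar x)=I$ and $D(\bar x)$ is diagonal with entries $t_1\le\dots\le t_d$. The matrices $e_{ij}e_{ij}^\top$, $i<j$, are linearly independent. Hence $t_1=t_d$ if and only if the rule is isothermal.

## IV. Escape-time analysis

Let $\tau$ be the exit time of $X$ from $\mathcal U$, and put $H=\ln^2n$. We always take $n$ large. The positive constants $c,C$ do not depend on $n$ or on the starting point. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

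A point of $\mathcal U$ is *slow* if $|\nabla\Phi|<H^2/\sqrt n$ there. The first lemma shows that the potential rises quickly from all other points.

**Lemma 1.** *Let $X(0)=x\in\mathcal U$ and $G=|\nabla\Phi(x)|$. W.o.p.,*
$$\sup_{t\le1}|X(t)-x|\le C(G+H/\sqrt n),$$
*and, if $x$ is not slow, $\Phi(X(1))\ge\Phi(x)+cG^2$.*

At a tame unstable equilibrium, Łojasiewicz's inequality [16] gives $|\nabla\Phi(x)|\ge c|x-\bar x|^{C}$ on $\mathcal U$. We can therefore fix $c_0\in(0,1/4)$ and a cube $Q\subset\mathcal U$ with lattice corners and side $R\asymp n^{-c_0}$, such that the concentric cube of half the side contains all points of $\mathcal U$ with $|\nabla\Phi|\le3H^2/\sqrt n$. Put
$$v(h)=\operatorname{vol}\{x\in Q:|\Phi(x)-h|\le2H/n\}.$$

**Lemma 2.** *Let the rule be isothermal and $\bar x$ a tame unstable equilibrium. Let $X(0)$ be slow, and $h=\Phi(X(0))$. W.o.p., within time $H^{2d}n^{m/2}v(h)$ the process reaches either a point with $\Phi\ge h+H/n$, or a point of $\mathcal U$ that is not slow and has $\Phi>h-H/n$.*

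For the lower bounds we use the coordinates of Remark 1 and start at a lattice point nearest to $w=0$. A *trap* is a potential $\Phi=\Psi-V$ with an unstable equilibrium at $0$, where $V,\Psi$ are $C^3$, vanish at $0$, and have the following properties near $0$.

- $V\ge0$, and for some $\vartheta\in(0,1)$, wherever $V>0$,
$$|\nabla V|\ge cV^\vartheta,\qquad \operatorname{tr}(D\nabla^2V)\le C|\nabla V|^2/V.\tag{3}$$
- $|\nabla\Psi|\le C|w|^q$ for an even integer $q>1/(1-\vartheta)$.

For small fixed $\delta>0$, let
$$\mathcal R=\{|w|\le\delta,\ V\le|w|^q+H/n\}.$$
The trap has *order* $\theta$ if, for all small $\delta$, there are lattice functions $W=W^{(n)}\ge0$ such that $W(X(0))=0$, $LW\le1$ on $\mathcal R$, and $W\ge cn^\theta$ on $\mathcal R\cap\{\Phi\ge\epsilon_0\}$ for each fixed $\epsilon_0>0$ and large $n$.

**Lemma 3.** *For a trap of order $\theta$, we have $\mathbb P[\tau\ge n^{\theta'}]\to1$ for every $\mathcal U$ and every $0<\theta'<\theta$.*

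To construct traps, split the coordinates as $w=(z,y)$. Let $D_z,D_y$ be the corresponding blocks of $D(\bar x)$, and put
$$\rho=(z^\top D_z^{-1}z)^{1/2},\qquad r=|y|.$$
The first trap can only be left through a narrowing funnel.

**Lemma 4.** *Let $z$ be the single coordinate corresponding to $t_1$, and let $\theta<1+(t_2+\dots+t_d)/(2t_1)$. For suitable integers $p,q$, the polynomial*
$$\Phi=z^{q+1}-r^2(r^2+\rho^4)^p$$
*is a trap of order $\theta$.*

The second trap requires a rule that is not isothermal. Let $y\in\mathbb R^k$ consist of all coordinates with $t_i=t_1$, so that $k<d$ and $\kappa=t_1/t_{k+1}<1$. Fix an integer $N$ so large that, with $\varepsilon=1/N$,
$$\gamma:=k(1-\kappa)/4-2m\varepsilon>0.$$
In particular, $\varepsilon<1/8$. Given $J\ge2$, put $a_j=N^j$, $q=8a_{J+1}$, and $\varphi(u)=\big((u-1)(3-u)\big)_+^4$. Define
$$V=\sum_{j=1}^JV_j,\qquad V_j=t_1\rho^{4a_j}\varphi(r/\rho^{a_j}),\qquad \Psi=2\rho^{2q}\varphi(r/\rho^{a_{J+1}})-\rho^{2q}-r^{2q},\tag{4}$$
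where the terms containing $\varphi$ are zero at $\rho=0$.

**Lemma 5.** *The potential $\Psi-V$ in (4) is a semialgebraic trap of order $\gamma(J-1)$.*

The intuition is as follows. The ridge $V_j$ surrounds the horn $r<\rho^{a_j}$, and the only way up lies inside all the horns. As $\rho$ grows, the ridge becomes impassable when its horn has width about $n^{-1/4}$, so it encloses a fraction of about $n^{-k/4}$ of the probability mass. The horn then widens, and an entropic force pushes this mass outward. At equal temperatures the push would repay the loss exactly. Here it is generated by cold coordinates and acts on hotter ones, and it repays only a factor of about $n^{k\kappa/4}$. The deficit recurs at every ridge.

We can now state the main result.

**Theorem 1.** *Let $m\ge3$ and assume (A).*

*i) Suppose the rule is isothermal. For every tame unstable equilibrium of every potential game there is $c>0$ such that, for large $n$,*
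$$\max_{x\in\mathcal U}\mathbb E_x\tau\le n^{m/2-c}.$$
*Conversely, for every interior $\bar x$ and every $\theta<m/2$, some polynomial potential has an unstable equilibrium at $\bar x$ such that, starting from a lattice point nearest to $\bar x$,*
$$\mathbb P[\tau\ge n^\theta]\to1\quad\text{for every }\mathcal U.\tag{5}$$

*ii) Suppose the rule is not isothermal. For every interior $\bar x$ and every $\theta<\infty$, some semialgebraic $C^3$ potential has an unstable equilibrium at $\bar x$ for which (5) holds.*

*Proof.* Part ii) follows from Lemmas 3 and 5 with $J$ large. The converse in i) follows from Lemmas 3 and 4, since $1+(d-1)/2=m/2$.

For the upper bound, divide the trajectory into rounds. A round that starts at a non-slow point lasts one unit of time. A round that starts at a slow point runs until the event of Lemma 2, and then for one more unit if $\Phi$ has not yet gained $H/n$.

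By Lemmas 1 and 2, w.o.p. each round that starts in $\mathcal U$ raises $\Phi$ by at least $H/n$. There are thus at most $Cn$ rounds before $\tau$. Their initial levels $h$ are $H/n$-separated, so $\sum v(h)\le5R^d$. Hence, w.o.p. and uniformly in the starting point,
$$\tau\le Cn+5H^{2d}R^dn^{m/2}.$$
By the Markov property, $\mathbb E_x\tau$ is at most twice this bound. Since $m\ge3$ and $R\asymp n^{-c_0}$, the claim follows. ∎

For the arctangent rule, a game-independent exponent therefore exists exactly when $K_{ij}+K_{ji}$ is the same for all pairs. An arbitrarily small change in one coefficient destroys it.

**Remark 2.** Given $\epsilon_0>0$, choose $\mathcal U$ so small that $\Phi<\Phi(\bar x)+\epsilon_0$ on it. Then (5) with $\theta>1$ contradicts [1, Lemma 2]. The global hypotheses of [1] can be arranged by changing $\Phi$ outside $\mathcal U$. Our polynomial lower bounds do not contradict the main theorem of [1], which concerns exponentially long times.

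## V. Conclusion

Among the rules satisfying (A), the worst-case escape exponent over tame unstable equilibria takes only two values for $m\ge3$. It is $m/2$ at equal temperatures and infinite otherwise.

The games in Theorem 1 ii) depend on the rule and on $\theta$, and they are not analytic. We have not determined whether a single tame game can have a superpolynomial escape time. For polynomial potentials at unequal temperatures, Lemma 4 shows that the worst-case exponent exceeds $m/2$, and its exact value is left open. Boundary equilibria, where actions can become extinct, also require a separate analysis.

## Appendix

### A. Proof of Lemma 1

The field $b$ is Lipschitz and $|b|\le C|\nabla\Phi|$. By (A), $b\cdot\nabla\Phi\ge c|\nabla\Phi|^2$ on compact subsets of the interior. The solution of $\dot x=b(x)$ stays in such a subset for $t\le1$, because $|\dot x_i|\le x_i$.

Gronwall's inequality gives $|\nabla\Phi(x(t))|\asymp G$ for $t\le1$. Thus $|x(t)-x|\le CG$ and $\Phi(x(1))\ge\Phi(x)+cG^2$.

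The martingale part of $X$ has jumps $O(1/n)$ at total rate at most $n$. The exponential martingale inequality and Gronwall's inequality give $\sup_{t\le1}|X(t)-x(t)|\le CH/\sqrt n$ w.o.p. The resulting error in $\Phi$ is $O(GH/\sqrt n+H^2/n)$, which is $o(G^2)$ if $x$ is not slow. ∎

### B. Two facts from tame geometry

Sets defined by inequalities in $\Phi|_{\mathcal U}$, with real parameters, form globally subanalytic families. We use the following consequences of the L-regular cell decomposition with parameters [17]. For a globally subanalytic family $(Z_t)$ of subsets of a bounded region of $\mathbb R^d$, there is a constant $C$ with these properties.

- **(G1)** Each $Z_t$ has at most $C$ components. Two points of one component are joined in $Z_t$ by a path of length at most $C$.
- **(G2)** Up to a null set, $Z_t$ is a disjoint union of at most $C$ *bands*. In suitable orthogonal coordinates, a band is $\{x'\in O,\ a_-(x')<x_d<a_+(x')\}$, where $O$ is open, $a_\pm$ are $C^1$, and $|\nabla a_\pm|\le C$. The data $O,a_\pm$ range over globally subanalytic families.

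**Lemma 6.** *For such a family and every integer $s\ge1$, each $Z_t$ contains at most $Cs^d$ disjoint open sets $E$ that cover it up to volume $Cs^d2^{-s}$ and satisfy*
$$\inf_a\int_E(\psi-a)^2\le C\int_E|\nabla\psi|^2\tag{6}$$
*for all bounded $\psi\in C^1(E)$ with bounded gradient.*

*Proof.* For $d=1$, use intervals. For $d>1$, split the base of each band into the sets $O_i=\{2^{-i-1}<a_+-a_-\le2^{-i}\}$. Discard the part with $i>s$, and apply the induction hypothesis to each remaining $O_i$.

Let $E$ be the part of the band above one of the resulting sets $E'\subset O_i$, and put
$$\bar\psi(x')=\int_0^1\psi\big(x',a_-+t(a_+-a_-)\big)\,dt.$$
The one-dimensional inequality gives $\int_E(\psi-\bar\psi)^2\le C\int_E|\partial_d\psi|^2$. Since $|\nabla a_\pm|\le C$ and $a_+-a_-\asymp2^{-i}$,
$$\inf_a\int_E(\bar\psi-a)^2\le C2^{-i}\int_{E'}|\nabla\bar\psi|^2\le C\int_E|\nabla\psi|^2 .$$
This proves (6). Summing over $i$ gives the bounds on the number of sets and on the omitted volume. ∎

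By mollification, (6) also holds for Lipschitz functions on $\mathbb R^d$.

### C. Proof of Lemma 2

*Step 1: an auxiliary chain.* Let $\Omega$ be the set of slow lattice points with $|\Phi-h|<H/n$. On $Q$, define $\pi$ by letting $T\ln\pi$ be $n(\Phi-h)$ truncated to $[-2H,2H]$. Then $\ln\pi$ is $Cn$-Lipschitz.

Join lattice points of $Q$ that differ by some $e_{ij}/n$. For an edge $e$, let $\pi_e$ be the geometric mean of $\pi$ at its ends, and let $\nabla_e$ denote the difference along it. Define a chain on this graph with rates $n\mathsf c(x,x')/\pi(x)$ as follows. On edges with an end in $\Omega$, both rates are those of $X$. On all other edges, $\mathsf c(x,x')=\pi_e$. This chain agrees with $X$ up to and including the exit from $\Omega$.

On an edge $x'=x+e_{ij}/n$ of the first kind, put $s=\nabla\Phi(x)\cdot e_{ij}=O(H^2/\sqrt n)$. The logarithm of the ratio of the two rates is $s/T+O(s^2+1/n)$, while $\ln(\pi(x')/\pi(x))=s/T+O(1/n)$. Hence, on every edge,
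$$\mathsf c(x,x')\asymp\pi_e,\qquad \Big|\ln\frac{\mathsf c(x,x')}{\mathsf c(x',x)}\Big|\le\eta:=CH^4/n.\tag{7}$$

Put $\|\psi\|^2=\sum\pi\psi^2$ and $\mathcal E(\psi)=\sum\pi_e|\nabla_e\psi|^2$. The multilinear interpolation $\tilde\psi$ satisfies
$$\int_Q\tilde\psi^2\pi\asymp n^{-d}\|\psi\|^2,\qquad\int_Q|\nabla\tilde\psi|^2\pi\le Cn^{2-d}\mathcal E(\psi).\tag{8}$$

*Step 2: there are few slow modes.* Split $Q$ into the $O(H)$ layers $\{i\le\ln\pi<i+1\}$. After rescaling $Q$ to the unit cube, these belong to a single globally subanalytic family. Apply Lemma 6 with $s=\lceil H^2\rceil$. This gives at most $H^C$ sets $E$, and $\pi$ is constant up to a bounded factor on each.

If $\tilde\psi$ has mean zero on every $E$, then $\int_{\cup E}\tilde\psi^2\pi\le CR^2\int_Q|\nabla\tilde\psi|^2\pi$. The omitted set contributes at most $H^C2^{-s}e^{4H/T}\|\psi\|^2=o(n^{-d})\|\psi\|^2$. Therefore
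$$\|\psi\|^2\le C(nR)^2\mathcal E(\psi)\tag{9}$$
on a subspace of codimension at most $H^C$.

*Step 3: the invariant measure is close to $\pi$.* Write the invariant measure of the auxiliary chain as $\nu=e^\zeta\pi$. We claim that $\max\zeta-\min\zeta\to0$.

The balance equations and (7) give $|\nabla_e\zeta|\le C$. Say that an edge *crosses* $s$ if its ends satisfy $\zeta(x')\le s<\zeta(x)$. The net stationary flow out of $\{\zeta>s\}$ is zero. By (7), each crossing edge contributes at least
$$ne^s\,\mathsf c(x,x')\big(1-e^{-|\nabla_e\zeta|}-2\eta\big)$$
to this flow. Thus, summing over the edges that cross $s$,
$$\sum\pi_e|\nabla_e\zeta|\le C_1\eta\sum\pi_e .$$
Call an edge *short* if $|\nabla_e\zeta|\le2C_1\eta$. Short edges carry at least half of the sum on the right. In particular, every $s\in[\min\zeta,\max\zeta]$ is within $2C_1\eta$ of a value of $\zeta$.

Let $\ell=H\eta nR$, and let $\phi$ be a $(1/\ell)$-Lipschitz function. By Cauchy–Schwarz, $|\nabla_e\phi(\zeta)|^2\le|\nabla_e\zeta|\int\phi'^2$, where the integral is over the levels crossed by $e$. Summing level by level gives
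$$\mathcal E(\phi(\zeta))\le2C_1\eta\sum_{e\text{ short}}\pi_e\int\phi'^2\le C(\eta/\ell)^2\,\pi\{\operatorname{dist}(\zeta,\operatorname{supp}\phi)\le\ell\}.\tag{10}$$

Fix $a\in[\min\zeta,\max\zeta]$ and put $p_i=\pi\{|\zeta-a|\le i\ell\}$. For $i\ge1$ we have $e^{-CH}\le p_i\le e^{CH}$, so $p_{i+2}\le2p_i$ for some $1\le i\le CH$. Take $\phi$ equal to one on $[a-i\ell,a+i\ell]$ and decreasing linearly to zero within a further distance $\ell$. By (10), $\psi=\phi(\zeta)$ satisfies
$$\mathcal E(\psi)\le C(HnR)^{-2}\|\psi\|^2.$$
The same bound, with $2C$ in place of $C$, holds on the span of disjointly supported functions of this kind. By (9), there can be at most $H^C$ of them. Hence $\max\zeta-\min\zeta\le H^C\ell$, which tends to zero because $\ell=CH^5R$. We may therefore normalize $\nu$ so that $\pi\le\nu\le2\pi$.

*Step 4: functions supported in $\Omega$.* Let $\psi$ vanish outside $\Omega$. Use a grid of closed cubes of side $\varrho=H^{-2}n^{-1/2}$. A grid cube $\square$ meeting the support of $\tilde\psi$ lies within $C\varrho$ of some $x\in\Omega$, and $|\Phi-\Phi(x)|\le C/n$ on it. There are thus at most $v(h)\varrho^{-d}$ such cubes.

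The component of $\{\Phi\ge\Phi(x)\}\cap\mathcal U$ containing $x$ reaches $\partial\mathcal U$. Otherwise, since there are finitely many components, a maximizer of $\Phi$ on it would be a local maximum of $\Phi$ inside $\mathcal U$, and there is none. By (G1), this component contains a path of length at most $C$ from $x$ to $\partial\mathcal U$. Stop the path when $|\nabla\Phi|$ first equals $2H^2/\sqrt n$.

Along the stopped path we obtain a chain of at most $C/\varrho$ distinct grid cubes in $Q$, starting at $\square$, in which consecutive cubes share a face. On all of them $\Phi\ge\Phi(x)-C/n$, so $\pi\ge c\max_\square\pi$. On the last one, $\tilde\psi=0$.

The squared difference of the means of $\tilde\psi$ on consecutive cubes is at most $C\varrho^{2-d}\int|\nabla\tilde\psi|^2$, with the integral over their union. Cauchy–Schwarz along the chain and the Poincaré inequality in $\square$ give
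$$\int_\square\tilde\psi^2\pi\le C\varrho\int_Q|\nabla\tilde\psi|^2\pi .$$
Summing over $\square$ and using (8), we obtain
$$\|\psi\|^2\le Ct_0\,n\mathcal E(\psi),\qquad t_0=nv(h)\varrho^{1-d}=H^{2d-2}n^{m/2}v(h).\tag{11}$$

*Step 5: the exit.* By the invariance of $\nu$ and Step 3, the Dirichlet form of the auxiliary chain is comparable to $n\mathcal E$. By (11), the semigroup killed outside $\Omega$ has norm at most $e^{-ct/t_0}$ on $L^2(\nu)$. Since $\pi(X(0))=1$, the probability of remaining in $\Omega$ until time $H^2t_0$ is at most $e^{CH-cH^2}$.

By invariance, the probability of being at $x$ at any given time is at most $\nu(x)/\nu(X(0))\le2\pi(x)$. A jump from $\Omega$ into $\{\Phi\le h-H/n\}$ starts where $\pi\le Ce^{-H/T}$. The expected number of such jumps by time $H^2t_0$ is therefore negligible. Every other exit from $\Omega$ is of the required form. ∎

### D. Proof of Lemma 3

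Put $P=V-|w|^q$. Consider a point with $|w|\le\delta$ and $P\ge C_0/n$, where $C_0$ is large. By (3), $|\nabla V|\ge c|w|^{q\vartheta}$. For small $\delta$, this dominates both $|\nabla\Psi|$ and the gradient of $|w|^q$. Also, $|\nabla V|\ge cC_0/n$.

Since $|w|^q$ is convex, (1)–(3) give
$$LP\le-c|\nabla V|^2+\frac{C|\nabla V|^2}{nV}+\frac C{n^2}\le-\frac c2|\nabla V|^2.$$
The jumps of $nP$ are $O(|\nabla V|)$, so $Le^{\lambda nP}\le0$ at this point for a small constant $\lambda>0$. Where $P<C_0/n$, we have $Le^{\lambda nP}\le Cn$. By optional stopping, w.o.p. the process stays in $\mathcal R$ until time $n^{\theta'}+1$ or until it leaves $\{|w|\le\delta\}$, whichever comes first. Optional stopping for $W$ then shows that, for each fixed $\epsilon_0>0$, it visits $\{\Phi\ge\epsilon_0\}$ during this period with probability $o(1)$.

We may shrink $\mathcal U$. By Lemma 1, we can then assume that unit-time excursions from $\mathcal U$ stay in $\{|w|\le\delta\}$ w.o.p. Suppose that $\tau<n^{\theta'}$ and that the conclusions of Lemma 1 hold at all integer times before $\tau$. Let $i$ be the last such time at which $X$ is slow. It exists because $X(0)$ is slow.

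On $[i,i+1]$ the process is within $o(1)$ of $\bar x$. Hence $\tau>i+1$ and $\Phi(X(i+1))=o(1)$. Each later unit step, up to and including the one containing $\tau$, increases $\Phi$. That last step either starts at a distance at least $c$ from $\bar x$ or travels a distance at least $c$. In both cases it has $G\ge c$, so it ends with $\Phi\ge\epsilon_0$ for a constant $\epsilon_0>0$. This event has probability $o(1)$. ∎

### E. A radial coordinate, and the proof of Lemma 4

Let $\sigma=\ln\rho$, $d_z=\dim z$, and $\omega=\rho^2|\nabla\sigma|^2$. Then $\omega$ lies between the extreme eigenvalues of $D_z^{-1}$, and
$$\nabla\sigma^\top D_z\nabla\sigma=\rho^{-2},\qquad\operatorname{tr}(D_z\nabla^2\sigma)=(d_z-2)\rho^{-2}.$$
Let $\Gamma(z)=M_{zy}(z,0)M_{yy}(z,0)^{-1}$, which is smooth and vanishes at $0$. Let $\alpha=\alpha(\sigma)$ be bounded together with its first three derivatives, uniformly in $n$. Define
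$$S=\sigma-\nabla\sigma^\top\Gamma(z)y+\tfrac12\alpha|\nabla\sigma|^2r^2 .$$

**Lemma 7.** *Consider a trap with $V=V(\rho,r)$. At points where $\rho\ge n^{-1/4}$, $\iota:=\rho+r/\rho\le n^{-c}$, $V\le2H/n$, and $|w|^q\le1/n$, we have $S=\sigma+O(\iota)$ and*
$$n\rho^2LS=\omega\big[\alpha\operatorname{tr}D_y-n(\rho V_\rho+\alpha rV_r)\big]+d_z-2+O\big(\iota n(\rho|V_\rho|+r|V_r|)\big)+o(1).\tag{12}$$
*Moreover, for $F\in C^3$,*
$$n\rho^2LF(S)=F'(S)\,n\rho^2LS+(1+o(1))F''(S)+O\big(\sup|F'''|/(n\rho)\big),\tag{13}$$
*where the supremum is taken within distance $C/(n\rho)$ of $S$.*

*Proof.* Put $\beta=\alpha|\nabla\sigma|^2$. Differentiation gives
$$\nabla_zS=\nabla\sigma+O(r/\rho+r^2/\rho^3),\qquad\nabla_yS=-\Gamma^\top\nabla\sigma+\beta y,$$
$$\nabla^2S=\operatorname{diag}(\nabla^2\sigma,\beta I)+O(\iota/\rho^2),\qquad\nabla^3S=O(\rho^{-3}).$$
We have $M(z,y)=M(z,0)+O(r)$ and $M(z,0)=I+O(\rho)$. The choice of $\Gamma$ cancels the term $M_{yz}(z,0)\nabla\sigma$, so
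$$(M\nabla S)_z=\nabla\sigma+O(\iota/\rho),\qquad(M\nabla S)_y=\beta y+O(\iota r/\rho^2).$$
Since $V\ge0$ has a bounded Hessian, $|\nabla V|^2\le CV$. Hence $\nabla\Psi$ and the remainder in (2) contribute $O(H\rho)=o(1)$ to $n\rho^2LS$. Now (1) gives (12), and Taylor's formula for $F$ gives (13). ∎

*Proof of Lemma 4.* Let $V=r^2(r^2+\rho^4)^p$, and take $q>8p+10$ even. We have $rV_r\ge2V$, $V\ge r^{2p+2}$, and $\|\nabla^2V\|\le CV/r^2$. So (3) holds with $\vartheta=1-1/(2p+2)$. A critical point must have $y=0$, and then $z=0$. Since $\Phi(z,0)=z^{q+1}$, the potential is a trap.

Put $\rho_0=n^{-1/(4p+5)}$ and $\rho_1=n^{-2/q}$. On $\mathcal R\cap\{\rho\le4\rho_1\}$ we have $|w|^q\le V/3+Cn^{-2}$. Hence $V\le2H/n$ there, and then $|w|^q\le1/n$. If also $\rho\ge\rho_0$, then $r^2/\rho^4\le2H/(n\rho^{4p+4})\le n^{-c}$.

Take $\alpha=-2p$. Then $\rho V_\rho+\alpha rV_r=O(Vr^2/\rho^4)$ and $\omega=1/t_1$, so (12) becomes
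$$n\rho^2LS=-\beta_0-1+o(1),\qquad\beta_0=2p(t_2+\dots+t_d)/t_1 .$$
Let $F(s)$ be a fixed smooth nondecreasing function of $s-\ln\rho_0$ that vanishes for $s\le\ln\rho_0+1$ and equals $(e^s/\rho_0)^{\beta_0}$ for $s\ge\ln\rho_0+2$. By (13), $LF(S)\le0$ where $S\ge\ln\rho_0+3$, and $LF(S)\le C/(n\rho_0^2)$ throughout the region considered.

Set
$$W=cn\rho_0^2\min\{F(S),F(\ln\rho_1)\}\qquad(\rho_0\le\rho\le3\rho_1).$$
Extend $W$ by zero for smaller $\rho$ and by its maximum for larger $\rho$. Truncating from above preserves a nonnegative upper bound on the generator, so $LW\le1$ on $\mathcal R$ for small $c$.

On $\{\Phi\ge\epsilon_0\}$, the function $W$ takes its maximum, which is a constant times $n$ raised to the power
$$1-\frac2{4p+5}+\beta_0\Big(\frac1{4p+5}-\frac2q\Big).$$
Letting $q\to\infty$ and then $p\to\infty$ proves the lemma. ∎

### F. Proof of Lemma 5

*Step 1: the potential is a trap.* The functions in (4) are semialgebraic. They are $C^3$ because $\varphi$ is $C^3$ and their derivatives up to order three tend to zero at the origin. Near the origin, the regions $1<r/\rho^{a_j}<3$, $1\le j\le J+1$, are disjoint. Moreover,
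$$(\rho\partial_\rho+a_jr\partial_r)V_j=4a_jV_j.\tag{14}$$

Consider ridge $j$, and put $u=r/\rho^{a_j}$. Away from $u=2$, we have $|\nabla V|\ge cV^{3/4}$ and $\|\nabla^2V\|\le CV^{1/2}$. Near $u=2$, (14) gives $|\nabla V|\ge cV/\rho\ge cV^{1-1/(4a_j)}$. There $\operatorname{tr}(D\nabla^2V)<0$, since $\varphi'(2)=0$ and $\varphi''(2)<0$. Thus (3) holds with $\vartheta=1-1/(4a_J)$. Also, $|\nabla\Psi|\le C|w|^q$.

Outside the region with index $J+1$, one of the operators in (14), applied to $\Phi$, gives a strictly negative value at each small $w\ne0$. Inside that region, apply $\rho\partial_\rho+a_{J+1}r\partial_r$ and $r\partial_r$. A critical point would require $\varphi=\frac12+o(1)$ and $\varphi'=o(1)$ as $w\to0$, which is impossible. So $0$ is an isolated critical point. Finally, $\Phi>0$ on $r=2\rho^{a_{J+1}}$ for small $\rho>0$, so $0$ is not a local maximum.

*Step 2: reduction to one ridge.* For $1\le j\le J+1$, put
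$$\rho_j=n^{-1/(4a_j)}\ge n^{-\varepsilon/4},\qquad\mathcal C_j=\{\rho_j\le\rho\le\rho_j\ln n,\ r\le3n^{-\varepsilon}\}.$$
For $j\le J$, we will construct $W_j\ge0$ that vanishes for $\rho\le\rho_j$, is at least $c$ on $\{\rho\ge3H\rho_{j+1},\ r\le\rho^{a_j}\}$, and satisfies on $\mathcal R$
$$nLW_j\le n^{-k/4+m\varepsilon}\,\mathbf 1_{\mathcal C_j}-n^{-k\kappa/4-m\varepsilon}\,\mathbf 1_{\mathcal C_{j+1}}+\text{negligible}.\tag{15}$$
For $W=\sum_jn^{\gamma(j-1)}W_j$, these bounds telescope and give $LW\le1$. A point of $\mathcal R$ with $\Phi\ge\epsilon_0$ has $\rho\ge c$ and $r\le3\rho^{a_{J+1}}\le\rho^{a_J}$. Hence $W\ge cn^{\gamma(J-1)}$ there, as required.

From now on fix $j$, and write $a=a_j$, $u=r/\rho^a$, and $B=n\rho^{4a}$. Thus $nV_j/t_1=B\varphi(u)$.

*Step 3: the radial factor.* Choose $\alpha$ nondecreasing, equal to $a+1$ for $\rho\le\rho_{j+1}/H$, and equal to $a_{j+1}$ for $\rho\ge2\rho_{j+1}/H$. Define $s_*$ and the constant $\ell>0$ by
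$$ne^{4as_*}=(\tfrac12-\varepsilon)\ln n,\qquad ne^{4a(s_*+2\ell)}=(\tfrac12-\tfrac34\varepsilon)\ln n.$$
Let $F(s)=0$ for $s\le s_*$, and $F(s)=e^{-1/(s-s_*)}$ for $s_*<s\le s_*+\ell/2$. Require
$$F'(s)=\exp\Big(-\int_{s_*}^s(k\kappa\alpha+d)\Big)\qquad(s\ge s_*+\ell).$$
Join the pieces by a smooth increasing function of $s-s_*$ that does not depend on $n$. Then $F$ is uniformly bounded, and it is negligible for $s\le s_*+2/H$. For $s\ge s_*+1/(2H)$, its first three derivatives are $O(H^CF)$.

Put $A=\min\{F(S),F(\ln(H\rho_{j+1}))\}$ for $\rho_j\le\rho\le3H\rho_{j+1}$. Extend $A$ by zero for smaller $\rho$ and by its maximum for larger $\rho$. We use $A$ only where $r\le4n^{-\varepsilon}$ or $u\le3$. At such points of $\mathcal R$, with $\rho$ in the displayed range, we have $|w|^q\le n^{-2+o(1)}$ and Lemma 7 applies.

Suppose also that $u\le2$. We check that the terms of (12) involving $V$ sum to at most $o(1)$.

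- On ridge $j$, we have $V_r\ge0$ and $\alpha\ge a+1$. By (14), $\rho V_\rho+\alpha rV_r\ge V+rV_r$, which dominates the error term.
- On ridge $j+1$ with $\rho\ge2\rho_{j+1}/H$, we have $\rho V_\rho+\alpha rV_r=4a_{j+1}V\ge0$. The error term is $o(1)$ because $n\rho^{4a_{j+1}}\le H^C$.
- Everywhere else, $n(\rho|V_\rho|+r|V_r|)=o(1)$.

Since $\omega\operatorname{tr}D_y\le k\kappa$, we obtain $n\rho^2LS\le k\kappa\alpha+d_z-2+o(1)$. By (13), $nLF(S)\le-F'(S)$ where $S\ge s_*+3\ell/2$. Consequently, on $\mathcal R$,
$$LA\le0\qquad\text{where }u\le2\text{ and }S\ge s_*+3\ell/2,\tag{16}$$
and $LA\le0$ also holds for larger $\rho$, where $A$ is maximal.

On $\mathcal C_{j+1}$ the truncation is inactive and $u<1$. Since $\rho_j^a=n^{-1/4}$, on $\mathcal R\cap\mathcal C_{j+1}$ we have
$$nLA\le-F'(S)\le-\rho_j^{\,k\kappa(a+1)+d}\,n^{-o(1)}\le-n^{-k\kappa/4-m\varepsilon}.\tag{17}$$

*Step 4: the transversal factor.* In this step, $\rho_j/2\le\rho\le2\rho_j\ln n$ and $r\le4n^{-\varepsilon}$. Then $B\le H^C$ and $\rho^a=n^{-1/4+o(1)}$. The ridges $V_i$ with $i<j$ vanish here. Those with $i>j$, and $\Psi$, have gradient $o(1/n)$.

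Let $\xi(r)$ be a fixed smooth nonincreasing function of $n^\varepsilon r$, equal to one for $r\le n^{-\varepsilon}$ and to zero for $r\ge2n^{-\varepsilon}$. We use a variant of Kramers' barrier-crossing function [15]:
$$\mu(r)=(1+n^{1/2}r^2)^{-(k-\varepsilon)/2},\qquad\chi=\frac1{Z(\rho)}\int_r^\infty e^{B\varphi(t/\rho^a)}\mu(t)\xi(t)\,t\,dt.$$
Here $Z$ is chosen so that $\chi=1$ at $r=0$. Put $\Lambda=e^{B\varphi(u)}\mu(r)/Z$, so that $\nabla_y\chi=-\Lambda\xi y$.

We have $\mu\ge n^{-o(1)}$ for $u\le3$. Since $k\ge1$, we also have $\int_0^\infty\mu\xi t\,dt\le Cn^{-1/4-3\varepsilon/4}$. As $\max\varphi=1$, it follows that
$$Z=n^{-1/2+o(1)}e^B+O(n^{-1/4}).\tag{18}$$
The function $\varphi$ increases up to $u=2$ and decreases afterwards, and $\mu$ decreases. Estimate the integral over $[0,r]$ when $u<2$, and over $[r,\infty)$ otherwise. This gives
$$|\chi-\mathbf 1_{u<2}|\le\begin{cases}n^{-1/4-\varepsilon/2}\Lambda,&u\le3,\\ Cn^{-2\varepsilon}\Lambda,&\text{for all }u.\end{cases}\tag{19}$$

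Each of the first three $\rho$-derivatives of the integrand costs a factor at most $n^{o(1)}/\rho$. Since $\chi$ is one of two complementary integrals divided by their sum,
$$|\nabla_z^i\chi|\le n^{o(1)}\rho^{-i}\min\{\chi,1-\chi\},\qquad i=1,2,3 .$$
Together with the formula for $\nabla_y\chi$ and $\rho\ge n^{-\varepsilon/4}/2$, this yields
$$|\nabla\chi|\le Cn^{-\varepsilon}\Lambda,\qquad|\nabla_z\nabla\chi|=o(\Lambda),\qquad|\nabla_y^2\chi|\le n^{o(1)}\Lambda,\qquad|\nabla^3\chi|\le n^{1/4+o(1)}\Lambda.$$
The function $\Lambda$ changes by a bounded factor along a jump.

On the ridge, $n|\nabla_yV_j|\le n^{1/4+o(1)}$ and $n|\nabla_zV_j|\le n^{o(1)}/\rho$. Using the first case of (19) for the middle estimate below, we get
$$n|\nabla_zV_j||\nabla\chi|=o(\Lambda),\qquad n|\nabla_yV_j||\nabla_z\chi|=o(\Lambda),\qquad n|\nabla_yV_j||\nabla_y\chi|\le n^{o(1)}\Lambda.$$
Moreover, $n|\nabla\Phi|^2=o(1)$, and $M,D$ differ from their values at $\bar x$ by $O(n^{-c})$. Thus (1) and (2) give
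$$nL\chi=t_1\Delta_y\chi-n\nabla_yV_j\cdot\nabla_y\chi+o(\Lambda)=-t_1\frac{e^{B\varphi(u)}}Z\operatorname{div}_y(\mu\xi y)+o(\Lambda).$$
Since $\operatorname{div}_y(\mu y)=k\mu+r\mu'\ge\varepsilon\mu$, we conclude that
$$nL\chi\le-c\Lambda\quad(r\le n^{-\varepsilon}),\qquad nL\chi\le C\Lambda\quad(r\le3n^{-\varepsilon}).\tag{20}$$

*Step 5: the product.* Define
$$W_j=A\chi\quad(\rho\le\rho_j\ln n),\qquad W_j=A\,\mathbf 1_{u<2}\quad(\rho>\rho_j\ln n).$$
Near the interface we have $B\gg H$. At the relevant points of $\mathcal R$ and their neighbors, $B\varphi(u)\le CH$. By (18) and (19), the two formulas differ there by a negligible amount, so either may be used to compute $LW_j$.

For $\rho>\rho_j\ln n$, points of $\mathcal R$ have $\varphi(u)\le1/2$, so no jump from them crosses $u=2$. There (15) follows from (16) and (17).

For $\rho\le\rho_j\ln n$, only $\mathcal R\cap\mathcal C_j$ needs attention. If $S\le s_*+1/H$, then $W_j$ is negligible at the point and at its neighbors, and so is $nLW_j$. Otherwise, Lemma 7 and the bounds on $F$ give
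$$|\nabla A|\le n^{\varepsilon/4+o(1)}A,\qquad|nLA|\le n^{\varepsilon/2+o(1)}A .$$
Since $|\nabla\chi|\le Cn^{-\varepsilon}\Lambda$, the product rule for $L$ gives
$$nL(A\chi)=A\,nL\chi+\chi\,nLA+o(A\Lambda).$$
We claim that $\chi\,nLA\le o(A\Lambda)$. There are three cases.

- If $u\ge2$, then $\chi\le Cn^{-2\varepsilon}\Lambda$ by (19).
- If $u<2$ and $S\le s_*+3\ell/2$, then $\Lambda\ge n^{3\varepsilon/4-o(1)}$ by (18).
- If $u<2$ and $S>s_*+3\ell/2$, then $LA\le0$ by (16).

By (20), it follows that $nL(A\chi)\le0$ for $r\le n^{-\varepsilon}$.

For $n^{-\varepsilon}<r\le3n^{-\varepsilon}$, we have $\varphi(u)=0$. Since $\sigma\ge s_*$, (18) gives $Z\ge n^{-\varepsilon-o(1)}$. Hence
$$nL(A\chi)\le C\mu(n^{-\varepsilon})/Z\le n^{-(k-\varepsilon)(1/4-\varepsilon)+\varepsilon+o(1)}\le n^{-k/4+m\varepsilon},$$
where the last step uses $k\le m-2$. This proves (15), and with it the lemma. ∎
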